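# SUPERLINEAR CONVERGENCE OF UNSTABILIZED QUASI-NEWTON ALGORITHMS FOR NONLINEAR PROGRAMS WITH A SEGMENT OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quasi-Newton algorithm of Garcia Palomares and Mangasarian is studied at solutions whose multipliers need not be unique. Its quadratic subproblem, unit step and multiplier update are retained. We assume twice continuously differentiable data, the Mangasarian-Fromovitz constraint qualification, and second order sufficiency at every multiplier. The Hessians of the Lagrangian, restricted to the critical cone, must either coincide or fill a line segment, and in the second case some multiplier must be strictly complementary. We prove local R-linear convergence for sufficiently accurate Hessian estimates, and R-superlinear convergence under an additional condition of Dennis-Moré type. Examples show that the restrictions are needed. With a triangle of multipliers, the exact-Hessian algorithm can diverge on a convex problem from points arbitrarily near the solution. With a segment but no strict complementarity, it can converge only linearly.

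## 1. INTRODUCTION

This paper concerns the local behavior of sequential quadratic programming algorithms for the problem

1.1 $\qquad$ minimize $\{f(x)\mid g(x)\le 0\}$

where $f:R^n\to R$ and $g:R^n\to R^m$ are twice continuously differentiable. Garcia Palomares and Mangasarian [7] replaced the Hessian of the Lagrangian in Wilson's algorithm [16] by an estimate. They obtained linear, superlinear or quadratic R-rates, according to the quality of the estimate. Their theorem assumes second order sufficiency, strict complementarity and linear independence of the active constraint gradients. Bonnans [1] reduced these assumptions to second order sufficiency and uniqueness of the multiplier. To our knowledge, uniqueness has remained a hypothesis of the general local convergence theorems for this iteration; see [13] and the review in [19].

When the multiplier is not unique, the multipliers of successive subproblems can be far apart even near the solution. The step is then computed with the wrong Hessian, and Wright [17] showed that a step can fail to be superlinear. The known remedies stabilize the subproblem [17, 10, 4, 3, 19], recompute the multiplier from an auxiliary program [5], or control the working set [18]. Results for the special structure of complementarity constraints are given in [6]. The stabilized algorithms need no constraint qualification and converge quadratically with exact Hessians, but they solve a different subproblem. We ask how far the theorem of [7] extends for the original one.

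The answer depends on the dimension $\kappa$ of the family of Hessians of the Lagrangian, restricted to the critical cone, as the multiplier varies. Assume the Mangasarian-Fromovitz qualification and second order sufficiency at every multiplier. Theorem 3.1 shows that the linear and superlinear conclusions of [7] hold if $\kappa=0$, and also if $\kappa=1$ and some multiplier is strictly complementary. For $\kappa=1$ they therefore hold under the assumptions on the problem for which stabilization was introduced in [17]. One has $\kappa\le1$ in each of the following cases:

- the active gradients have rank deficiency one;
- at most one active constraint is nonlinear;
- the Hessians of all active constraints are multiples of the identity, as for balls and half-spaces.

Section 4 shows that for $\kappa=2$ even local convergence can fail. For arbitrary $\kappa$, Theorem 3.2 gives linear convergence under a stronger second order condition, provided the Hessians that are used do not vary too much.

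Two limitations should be stated. Our tolerance for the Hessian estimate is not explicit, whereas that of [7] is. Also, with exact Hessians we recover the quadratic rate only when the Hessian is the same for all multipliers. For $\kappa=1$ we prove slower superlinear rates, which we do not claim to be optimal.

The proof rests on a recursion for the tangential error. It is a constrained form of the Newton-Lagrange iteration for fully quadratic problems, studied by Izmailov and Uskov [14] in connection with attraction to critical multipliers. In this recursion each step multiplies the error by at most a constant times the distance moved by the reduced Hessian. The main new fact, Lemma 3.13, is that on a segment the total distance moved is bounded independently of the number of steps.

Vectors are columns, superscripts denote components, and norms are Euclidean. The columns of $\nabla g(x)$ are the gradients $\nabla g^j(x)$. We put $z=(x,u)$ and $L(z)=f(x)+u^Tg(x)$, and $\nabla$, $\nabla^2$ act on $x$ only. The $j$th unit vector is $I^j$. The letter $C$ denotes positive constants whose value may change from one occurrence to the next.

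## 2. ALGORITHM

Let $\bar x$ be a Kuhn-Tucker point of 1.1 and $\Lambda$ its set of multipliers. Let $s_i$ be the distance from $z_i$ to $\{\bar x\}\times\Lambda$.

**Step 1:** Choose $z_0=(x_0,u_0)$ and set $i=0$.

**Step 2:** Choose an $n\times n$ matrix $G_i$ and consider

$$Q(z_i):\quad \text{minimize }\ \nabla f(x_i)^Tp+\tfrac12p^TG_ip\quad\text{subject to }\ g(x_i)+\nabla g(x_i)^Tp\le0 .$$

Find a solution $(p_i,u_{i+1})$, with $\|p_i\|$ as small as possible, of the Kuhn-Tucker system

2.1 $\qquad \nabla f(x_i)+G_ip+\nabla g(x_i)u=0,\qquad u\ge0,$

$\qquad\quad\ \ g(x_i)+\nabla g(x_i)^Tp\le0,\qquad u^T\big(g(x_i)+\nabla g(x_i)^Tp\big)=0 .$

We consider three conditions on the matrices.

a. $\|G_i-\nabla^2L(z_i)\|\le\varepsilon$ for all $i$.

b. Condition (a) holds and $\|(G_i-\nabla^2L(z_i))p_i\|=o(s_i)$.

c. Condition (a) holds and $\|G_i-\nabla^2L(z_i)\|=O(s_i)$.

**Step 3:** Put $x_{i+1}=x_i+p_i$, increase $i$ by one and return to Step 2.

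**Remark 1:** Any multiplier of the subproblem may be used. The matrix $G_i$ need not be symmetric; in that case 2.1 defines the step, as it does in the proofs of [7].

**Remark 2:** In [7] the Kuhn-Tucker point closest to $z_i$ is selected. We measure closeness in $x$ only, because the multipliers may jump. The proofs apply to every solution of 2.1 with $\|p\|\le r$, where $r$ is the fixed radius of Lemma 3.4. By that lemma, the rule of [7] selects such a solution near $\bar x$ when $\Lambda$ is a point. If $G_i$ is symmetric and positive semidefinite, every solution qualifies: the optimal steps form a convex set, and those with $\|p\|\le r$ satisfy $\|p\|\le C\|x_i-\bar x\|<r$.

**Remark 3:** We shall see that $\|p_i\|+s_{i+1}\le Cs_i$. Hence the second part of (b) follows from the Dennis-Moré condition [2], $\|(G_i-\nabla^2L(z_i))p_i\|=o(\|p_i\|)$. When $\Lambda$ is a point, it also follows from the condition of [7], which has $\|z_{i+1}-z_i\|$ in place of $s_i$. Condition (c) includes Wilson's algorithm, $G_i=\nabla^2L(z_i)$.

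## 3. CONVERGENCE AND RATE OF CONVERGENCE OF THE ALGORITHM

Let $A=\{j\mid g^j(\bar x)=0\}$ and $H(u)=\nabla^2L(\bar x,u)$. The critical cone is

$$K=\{y\mid \nabla f(\bar x)^Ty\le0,\ \ \nabla g^j(\bar x)^Ty\le0\ \text{ for } j\in A\}.$$

For $y\in K$ and $u\in\Lambda$ we have $\nabla f(\bar x)^Ty=y^T\nabla g(\bar x)u=0$. We use the following terms.

- The *Mangasarian-Fromovitz qualification* holds if some $w$ satisfies $\nabla g^j(\bar x)^Tw<0$ for all $j\in A$. The polyhedron $\Lambda$ is then compact [8].
- *Second order sufficiency* holds at $u\in\Lambda$ if $y^TH(u)y>0$ for all nonzero $y\in K$.
- A multiplier is *strictly complementary* if $u^j>0$ for all $j\in A$. If one exists, $K$ is the subspace orthogonal to all active gradients.
- The *curvature dimension* $\kappa$ is the affine dimension of the set of forms $y\mapsto y^TH(u)y$, $u\in\Lambda$, regarded as functions on $K$. Clearly $\kappa\le\dim\Lambda$.

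### 3.1 Theorem

*Let $f$ and $g$ be twice continuously differentiable near a Kuhn-Tucker point $\bar x$. Suppose that the Mangasarian-Fromovitz qualification holds, and that second order sufficiency holds at every $u\in\Lambda$. Suppose further that either $\kappa=0$, or $\kappa=1$ and some multiplier is strictly complementary.*

*Then for each $\theta\in(0,1)$ there are positive $\delta,\varepsilon,C_\theta$ such that, if $s_0<\delta$ and condition (a) holds, the sequence $\{z_i\}$ exists and has the following properties.*

*a. $s_i\le C_\theta\,\theta^is_0$ for all $i$.*

*b. Under condition (b) the convergence is R-superlinear: $s_i^{1/i}\to0$.*

*c. Let condition (c) hold and let the second derivatives be Lipschitz continuous near $\bar x$. Then for each $\alpha<1$ we have $s_i\le i^{-\alpha i}$ for all large $i$. If the difference of any two of the forms $y^TH(u)y$, $u\in\Lambda$, is of one sign on $K$, then $s_i\le\exp(-q^i)$ for some $q>1$ and all large $i$. If $H(u)$ is the same matrix for all $u\in\Lambda$, then $s_{i+1}=O(s_i^2)$.*

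Thus $x_i\to\bar x$ and $u_i$ approaches $\Lambda$. We do not assert that $u_i$ converges. The next theorem restricts neither $\kappa$ nor complementarity.

### 3.2 Theorem

*Let $f$ and $g$ be twice continuously differentiable near a Kuhn-Tucker point $\bar x$ satisfying the Mangasarian-Fromovitz qualification. Let $\Lambda_0\subset\Lambda$ be nonempty and compact, with $H(v)$ positive definite on the span of $K$ for each $v\in\Lambda_0$. Let $1\le\rho<4$ and $\sqrt\rho/2<\theta<1$.*

*Then there are positive $\delta,\varepsilon,C_\theta$ with the following property. Suppose that $\|x_0-\bar x\|<\delta$, and that for each $i$ there is $v_i\in\Lambda_0$ with*

$$\|G_i-H(v_i)\|\le\varepsilon,\qquad y^TH(v_{i+1})y\le\rho\,y^TH(v_i)y\quad\text{for } y\in K .$$

*Then the sequence exists and $s_{i+1}\le C_\theta\,\theta^i\|x_0-\bar x\|$.*

### Proof of Theorem 3.1

We first estimate one step, then analyze the limiting recursion, and then compare it with a block of actual steps. Two classical results are used.

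- Hoffman's bound [12]: the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining linear system. The constant depends only on the coefficient matrix.
- The Hartman-Stampacchia theorem [11]: if $F$ is continuous on a nonempty compact convex set $X\subset R^n$, then some $p\in X$ satisfies $F(p)^T(p'-p)\ge0$ for all $p'\in X$.

Choose a nondecreasing function $\omega(t)\ge t$, with $\omega(t)\to0$ as $t\to0$, which bounds the change in each of $\nabla^2f,\nabla^2g^j$ within distance $t$ of $\bar x$. In the Lipschitz case take $\omega(t)=Ct$.

Suppose second order sufficiency holds on a compact set $\Lambda_0\subset\Lambda$. Projection onto $K$ then shows that, for some $\gamma>0$,

3.3 $\qquad y^TH(v)y\ge\gamma\|y\|^2-C\|y\|\operatorname{dist}(y,K)\qquad(y\in R^n,\ v\in\Lambda_0).$

The solvability assertion and the first bound of the next lemma are of a known type [15, 18]. We prove them together with the estimates that we need.

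**3.4 Lemma.** *Assume the Mangasarian-Fromovitz qualification and 3.3. There are positive $r,\delta_0,\varepsilon_0$ such that the following holds whenever $d=x-\bar x$ satisfies $\|d\|\le\delta_0$ and $\|G-H(v)\|\le\varepsilon_0$ for some $v\in\Lambda_0$.*

*The system 2.1 with data $x,G$ has a solution of least $\|p\|$, and for it $\|p\|<r$. For every solution $(p,u_+)$ with $\|p\|\le r$, the vector $u_+$ vanishes outside $A$, and there is $v_+\in\Lambda$ such that, with*

$$d_+=d+p,\quad H=H(v),\quad H_+=H(v_+),\quad \eta=\|(G-H)p\|+\omega(\|d\|)\|d\|,$$

*we have*

3.5 $\qquad\|d_+\|+\|u_+-v_+\|\le C\|d\|,\qquad\operatorname{dist}(d_+,K)\le C\|d\|^2,$

3.6 $\qquad\|Hd_++(H_+-H)d+\nabla g(\bar x)(u_+-v_+)\|\le C\eta,$

3.7 $\qquad(d_+-\tfrac12d)^T(H_+-H(v'))d\ge-C\eta\|d\|\qquad$ *for all* $v'\in\Lambda,$

3.8 $\qquad d^T(H-H_+)d\ge2d_+^THd_+-C\eta\|d\|.$

**Proof:** Scale $w$ so that $\nabla g^j(x)^Tw\le-1$ for $j\in A$ and $x$ near $\bar x$. Put $\ell(p)=g(x)+\nabla g(x)^Tp$. We take $r$ small, and then $\delta_0$ small relative to $r$. For $\|p\|\le r$ we then have $\ell^j(p)<0$ when $j\notin A$, and

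3.9 $\qquad\ell^j(p)=\nabla g^j(\bar x)^T(d+p)+O(\|d\|^2+\|d\|\,\|p\|)\qquad(j\in A).$

Hence $X=\{p\mid\ell(p)\le0,\ \|p\|\le r\}$ contains a point $p^\circ=-d+C\|d\|^2w$. By the Hartman-Stampacchia theorem there is $p\in X$ with

$$(\nabla f(x)+Gp)^T(p'-p)\ge0\qquad\text{for all } p'\in X .$$

Consider any such $p$, and put $\xi=\|d\|(\|d\|+\|d_+\|)$. The choice $p'=p^\circ$ gives

3.10 $\qquad\nabla f(\bar x)^Td_++d_+^TGd_+\le C\xi.$

By 3.9, $\nabla g^j(\bar x)^Td_+\le C\xi$ for $j\in A$. Therefore

$$\nabla f(\bar x)^Td_+=-d_+^T\nabla g(\bar x)v\ge-C\xi .$$

By 3.10 also $\nabla f(\bar x)^Td_+\le C(\xi+\|d_+\|^2)$. Hoffman's bound now gives $\operatorname{dist}(d_+,K)\le C(\xi+\|d_+\|^2)$. With $\varepsilon_0\le\gamma/4$, relations 3.3 and 3.10 yield

$$(\tfrac34\gamma-C\|d_+\|)\|d_+\|^2\le C\xi .$$

These constants do not depend on $r$. For small $r$ we conclude that $\|d_+\|\le C\|d\|$ and $\operatorname{dist}(d_+,K)\le C\|d\|^2$.

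For small $\delta_0$ it follows that $\|p\|<r$. The variational inequality then holds on the whole polyhedron $\{\ell\le0\}$, and the Farkas lemma supplies a multiplier satisfying 2.1. The steps $p$ for which 2.1 is solvable form a finite union of polyhedra, so one of least norm exists. Every solution with $\|p\|\le r$ satisfies the variational inequality on $X$, and hence the bounds just proved.

Let $E=\{j\mid u_+^j>0\}\subset A$. Multiplying the first equation of 2.1 by $w$ shows that $u_+$ is bounded. Hence $\|\nabla L(\bar x,u_+)\|\le C\|d\|$. The cone generated by $\{\nabla g^j(\bar x)\}_{j\in E}$ is closed, and there are finitely many sets $E$. For small $\delta_0$ this cone must therefore contain $-\nabla f(\bar x)$. Hoffman's bound gives $v_+\in\Lambda$, vanishing outside $E$, with

3.11 $\qquad\|u_+-v_+\|\le C\|\nabla L(\bar x,u_+)\|=C\|\nabla g(\bar x)(u_+-v_+)\|.$

This completes 3.5. Estimate 3.6 follows from $\nabla L(x,u_+)+Gp=0$ and the expansion

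$$\nabla L(x,u_+)=H_+d+\nabla g(\bar x)(u_+-v_+)+O(\omega(\|d\|)\|d\|).$$

For $j\in E$ we have $\ell^j(p)=0$. Thus $(v_+-v')^T\ell(p)=-v'^T\ell(p)\ge0$ for all $v'\in\Lambda$. The function $(v_+-v')^Tg$ and its gradient vanish at $\bar x$, and its Hessian there is $H_+-H(v')$. Taylor's theorem gives

$$(v_+-v')^T\ell(p)=(\tfrac12d+p)^T(H_+-H(v'))d+O(\omega(\|d\|)\|d\|^2),$$

which proves 3.7.

Finally, 3.9 for $j\in E$ gives

3.12 $\qquad|d_+^T\nabla g(\bar x)(u_+-v_+)|\le C\|d\|^2\|u_+-v_+\|.$

Multiplying 3.6 by $d_+$ therefore gives $d_+^THd_++d_+^T(H_+-H)d=O(\eta\|d\|)$. Together with 3.7 for $v'=v$, this is 3.8. ∎

The second lemma treats 3.6 and 3.8 on a segment of Hessians, with the error terms removed. The factor $2$ is lowered to $3/2$ to leave room for them.

**3.13 Lemma.** *Let $B(t)=B_0+tD$ be symmetric and positive definite for $0\le t\le1$. There is a number $V$, depending only on $B_0$ and $D$, with the following property. Let $t_0,\dots,t_N\in[0,1]$ and $\Delta_k=t_{k+1}-t_k$. Let $y_0,\dots,y_N$ be nonzero vectors such that, for $0\le k<N$,*

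3.14 $\qquad B(t_k)y_{k+1}=-\Delta_kDy_k,\qquad-\Delta_k\,y_k^TDy_k\ge\tfrac32\,y_{k+1}^TB(t_k)y_{k+1}.$

*Then $\sum_{k<N}|\Delta_k|\le V$.*

**Proof:** By 3.14, $\Delta_k\ne0$ and $y_k^TDy_k$ has the sign of $-\Delta_k$. After a congruence we may assume $B_0=I$ and $D=\operatorname{diag}(\lambda_j)$. Coordinates with $\lambda_j=0$ contribute to neither side of the inequality in 3.14, and we discard them.

Put $c_j=-1/\lambda_j$, so that $B(t)=\operatorname{diag}(\lambda_j(t-c_j))$. Call $j$ *left* if $\lambda_j>0$, in which case $c_j<0$. Call it *right* if $\lambda_j<0$, in which case $c_j>1$. The weights $w_k^j=|\lambda_j|(y_k^j)^2$ satisfy

$$w_{k+1}^j=\Delta_k^2\,w_k^j/(t_k-c_j)^2 .$$

Let $U_k$ and $W_k$ be the total left and right weights. Then $y_k^TDy_k=U_k-W_k$. If $U_0=0$ or $W_0=0$, all $\Delta_k$ have the same sign and their absolute sum is at most one. Otherwise all $U_k,W_k$ are positive, and we define

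$$P_k(t)=\frac1{U_k}\sum_{\text{left}}w_k^j(t-c_j)^2,\qquad R_k(t)=\frac1{W_k}\sum_{\text{right}}w_k^j(t-c_j)^2,\qquad m_k=P_k-R_k .$$

The function $m_k$ is affine. Its slope is twice the difference between the right and left weighted means of the $c_j$, and so is at least $2$.

*The functions $m_k$ have bounded variation in $k$.* Fix $t\in[0,1]$. On either side, $(t-c_j)^2$ and the reweighting factor $(t_k-c_j)^{-2}$ are oppositely ordered as functions of $c_j$. Chebyshev's sum inequality gives $P_{k+1}(t)\le P_k(t)$ and $R_{k+1}(t)\le R_k(t)$. Put

$$\Phi_k=P_k(0)+P_k(1)+R_k(0)+R_k(1).$$

This sequence is nonnegative and nonincreasing, and $\Phi_0\le4\max_j(1+|c_j|)^2$. For $k<l$, the differences $P_k-P_l$ and $R_k-R_l$ are affine and nonnegative on $[0,1]$. Hence

3.15 $\qquad|m_k(t)-m_l(t)|\le\Phi_k-\Phi_l\qquad(k<l,\ 0\le t\le1).$

*The sign of $m_k$ at a turning point.* For $k\ge1$ put

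$$\tau_k=t_k-\tfrac14\Delta_{k-1}\in[0,1],\qquad a_k=(\tfrac34\Delta_{k-1})^2 .$$

Substitute $y_{k-1}^j=-(t_{k-1}-c_j)y_k^j/\Delta_{k-1}$ into the inequality of 3.14 for step $k-1$, and use the identity

$$(t_{k-1}-c_j)(t_{k-1}-c_j+\tfrac32\Delta_{k-1})=(\tau_k-c_j)^2-a_k .$$

The result is

$$-\Delta_{k-1}\big[\,U_k(P_k(\tau_k)-a_k)-W_k(R_k(\tau_k)-a_k)\,\big]\ge0 .$$

Suppose $\Delta_{k-1}<0<\Delta_k$. Then $U_k<W_k$. For right indices $c_j-\tau_k>\frac34|\Delta_{k-1}|$, so $R_k(\tau_k)>a_k$. The last display gives

$$P_k(\tau_k)-a_k\ge\frac{W_k}{U_k}(R_k(\tau_k)-a_k)\ge R_k(\tau_k)-a_k,$$

that is, $m_k(\tau_k)\ge0$. Exchanging left and right shows that $m_k(\tau_k)\le0$ when $\Delta_{k-1}>0>\Delta_k$.

*Summation.* Let $k<l$ be consecutive turning points of $\{t_k\}$, with the sequence increasing between them. Then $m_k(\tau_k)\ge0\ge m_l(\tau_l)$, and by 3.15

$$m_l(\tau_l)-m_l(\tau_k)\le m_k(\tau_k)-m_l(\tau_k)\le\Phi_k-\Phi_l .$$

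The slope bound gives $\tau_l-\tau_k\le\frac12(\Phi_k-\Phi_l)$, and therefore

$$|t_l-t_k|\le\tfrac12(\Phi_k-\Phi_l)+\tfrac14(|\Delta_{k-1}|+|\Delta_{l-1}|).$$

The same estimate holds for a decreasing run, by symmetry. The first and last monotone runs each have length at most one, and each $\Delta_{k-1}$ occurs in at most two of these estimates. Thus $T=\sum|\Delta_k|$ satisfies $T\le2+\frac12\Phi_0+\frac12T$. We may take $V=4+4\max_j(1+|c_j|)^2$. ∎

We return to the algorithm, with $\Lambda_0=\Lambda$. Write $d_k=x_k-\bar x$ and $e_k=\|d_k\|$. Let $v_0$ be the point of $\Lambda$ nearest to $u_0$, and let $v_{k+1}$ be the multiplier $v_+$ supplied by Lemma 3.4 at step $k$. Note that

$$\|G_k-H(v_k)\|\le\varepsilon+C(\omega(e_k)+\|u_k-v_k\|).$$

Take $\varepsilon\le\varepsilon_0/2$. By induction there is $\delta_1>0$ such that, as long as $s_0$ and $e_0,\dots,e_k$ are at most $\delta_1$, the lemma applies at step $k$ and gives

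3.16 $\qquad e_{k+1}\le s_{k+1}\le Ce_k,\qquad\|u_{k+1}-v_{k+1}\|\le Ce_k,\qquad\operatorname{dist}(d_{k+1},K)\le Ce_k^2 .$

For $k\ge1$ define

$$\mu_k=\frac{\|(G_k-\nabla^2L(z_k))p_k\|}{s_k}+\omega(e_k)+e_{k-1},$$

where the quotient is zero if $s_k=0$. The quotient is at most $C\varepsilon$. By 3.16, the quantity $\eta$ at step $k$ satisfies

$$\eta_k+e_{k-1}^2+e_k^2\le C\mu_ke_{k-1}.$$

Fix $i\ge0$ and $N\ge1$ with $s_0,e_0,\dots,e_{i+N}\le\delta_1$, and put $\mu=\max\{\mu_k\mid i<k\le i+N\}$. We may assume $e_i>0$, since otherwise all later errors vanish. In what follows $C$ is independent of $i$ and $N$.

If $\kappa=0$, consider step $i+1$. The form $y^T(H-H_+)y$ vanishes on $K$, so by 3.16 the left side of 3.8 is at most $Ce_i^3$. Then 3.3 and 3.8 give

3.17 $\qquad e_{i+2}\le C\sqrt\mu\,e_i .$

If $\kappa=1$, let the columns of $Z$ be an orthonormal basis of the subspace $K$. The matrices $Z^TH(u)Z$, $u\in\Lambda$, form a segment $B(t)=B_0+tD$, $0\le t\le1$, of positive definite matrices. For $0\le k\le N$ define $t_k$ and $y_k$ by

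$$B(t_k)=Z^TH(v_{i+1+k})Z,\qquad y_k=Z^Td_{i+1+k}/e_i,$$

and put $\Delta_k=t_{k+1}-t_k$. Multiplication by $Z^T$ removes the last term of 3.6. By 3.16, $\|y_k\|\le C^N$, and $d_{i+1+k}/e_i$ differs from $Zy_k$ by at most $C^N\mu$. Thus 3.6 and 3.8 give, for $0\le k<N$,

3.18 $\qquad\|B(t_k)y_{k+1}+\Delta_kDy_k\|\le C^N\mu,$

3.19 $\qquad-\Delta_k\,y_k^TDy_k\ge2\,y_{k+1}^TB(t_k)y_{k+1}-C^N\mu .$

**3.20 Lemma.** *There is $\Gamma\ge2$, independent of $i$ and $N$, such that $e_{k+1}\le\Gamma e_k$ in 3.16 and*

$$\mu\le(\Gamma N)^{-2N}\quad\Longrightarrow\quad e_{i+N+1}\le(\Gamma/N)^Ne_i .$$

**Proof:** If $\kappa=0$, then 3.16 and 3.17 give $e_{i+N+1}\le C^N\sqrt\mu\,e_i$, which suffices.

Let $\kappa=1$. Using the same $t_k$, define $\hat y_0=y_0$ and $B(t_k)\hat y_{k+1}=-\Delta_kD\hat y_k$. Then

$$\|\hat y_{k+1}\|\le C|\Delta_k|\,\|\hat y_k\|,$$

and 3.18 gives $\|\hat y_k-y_k\|\le C^N\mu$. Hence 3.19 holds for $\hat y_k$, with a larger $C$.

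Suppose $\|\hat y_N\|>N^{-N}$. Then $\|\hat y_k\|\ge(CN)^{-N}$ for every $k\le N$. If $\Gamma$ is large enough, the error term in 3.19 is at most $\frac12\hat y_{k+1}^TB(t_k)\hat y_{k+1}$, so the vectors $\hat y_k$ satisfy 3.14. Lemma 3.13 and the arithmetic-geometric mean inequality yield

$$\|\hat y_N\|\le C^N\|y_0\|\prod_{k<N}|\Delta_k|\le(CV/N)^N\|y_0\| .$$

In either case, therefore, $\|\hat y_N\|\le(C/N)^N$. Finally $e_{i+N+1}/e_i\le\|\hat y_N\|+C^N\mu$, and the claim follows for large $\Gamma$. ∎

*Part a.* Choose $N$ with $(\Gamma/N)^N\le\theta^{N+1}$. Then choose $\varepsilon$ and $\delta$ so small that $\Gamma^{N+1}\delta\le\delta_1$, and that $\mu_k\le(\Gamma N)^{-2N}$ whenever $e_{k-1},e_k\le\Gamma^{N+1}\delta$. If a block of $N+1$ steps starts with $e_i<\delta$, then 3.16 shows that it is well defined and stays in this neighborhood. Lemma 3.20 gives $e_{i+N+1}\le\theta^{N+1}e_i$. By induction over blocks the whole sequence exists, and $e_i\le(\Gamma/\theta)^N\theta^ie_0$. Since $s_{i+1}\le Ce_i$, part a follows.

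*Part b.* Now $\mu_k\to0$. For each fixed $N$, Lemma 3.20 applies to all large $i$, so

$$\limsup e_i^{1/i}\le(\Gamma/N)^{N/(N+1)} .$$

Let $N\to\infty$ and use 3.16.

*Part c.* Here constants may also depend on the bound in condition (c). We have $\mu_k\le Ce_{k-1}$, so $\mu_k$ decreases geometrically by part a. For large $i$, Lemma 3.20 therefore applies with $N=N(i)=\lfloor i/\log^2i\rfloor$, because $(\Gamma N)^{-2N}=\exp(-O(i/\log i))$.

Fix $\alpha'\in(\alpha,1)$ with $\alpha'>0$. For large $i$,

$$(\Gamma/N)^N\le\prod_{k=i+1}^{i+N+1}k^{-\alpha'} .$$

Joining successive blocks gives $e_i=O((i!)^{-\alpha'})$ at their endpoints. Inside a block the error grows by a factor of at most $\Gamma^{N}$, and $N=o(i)$. Hence $\log e_i\le-(\alpha'-o(1))\,i\log i$ for all large $i$. This proves the first assertion.

For the second assertion it suffices to find a fixed $N$ with $e_{i+N+1}\le Ce_i^{5/4}$. If $\kappa=0$ this follows from 3.17. If $\kappa=1$, orient the segment so that $D$ is positive semidefinite. Choose $\beta\ge1$ with

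$$y^TDB(t)^{-1}Dy\le\beta\,y^TDy\qquad\text{for all } y \text{ and } t\in[0,1],$$

and let $N=\lceil4\beta\rceil+2$. Since all $t_k$ lie in $[0,1]$, some $k\le N-2$ has $\Delta_k\ge-1/(4\beta)$. Apply 3.7 with $Z^TH(v')Z=B(0)$, and eliminate $y_{k+1}$ by 3.18. This gives

$$\tfrac14\,t_{k+1}\,y_k^TDy_k\le t_{k+1}\big(\tfrac12y_k^TDy_k+\Delta_k\,y_k^TDB(t_k)^{-1}Dy_k\big)\le C\mu .$$

Thus either $y_k^TDy_k\le\sqrt\mu$, or $-\Delta_{k+1}\le t_{k+1}\le C\sqrt\mu$. By 3.19, either $\|y_{k+1}\|$ or $\|y_{k+2}\|$ is at most $C\mu^{1/4}$. Since $\mu\le Ce_i$, relation 3.16 gives $e_{i+N+1}\le Ce_i^{5/4}$.

For the third assertion we have $H_+=H$ and $\eta_i\le Cs_ie_i$. Relations 3.6 and 3.11 give $\|u_+-v_+\|\le C(\|d_+\|+\eta)$. Multiply 3.6 by $d_+$ and use 3.3, 3.5, 3.12 and $\|d\|^2\le\eta$. We obtain

$$\gamma\|d_+\|^2\le C\eta(\|d_+\|+\eta).$$

Hence $s_{i+1}\le C\eta_i\le Cs_i^2$, and Theorem 3.1 is proved. ∎

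### Proof of Theorem 3.2

Apply Lemma 3.4 at step $k$ with $v=v_k$, where $v_k$ is now the multiplier in the hypothesis. Put $\mu_k=\varepsilon+\omega(e_k)+e_{k-1}$. Let $b_k$ be the projection of $d_k$ onto $K$. For $k\ge1$ we have $\|d_k-b_k\|\le Ce_{k-1}^2$ and $\eta_k\le C\mu_ke_{k-1}$.

Since $b_k\in K$, we have $b_k^T\nabla g(\bar x)(u_+-v_+)\le0$. Multiplying 3.6 by $b_k$ and then using 3.8 gives

$$b_k^TH(v_k)b_{k+1}\ge2\,b_{k+1}^TH(v_k)b_{k+1}-C\mu_ke_{k-1}^2 .$$

Let $\|y\|_k=(y^TH(v_k)y)^{1/2}$ on the span of $K$. These norms are uniformly equivalent to the Euclidean norm. The Cauchy-Schwarz inequality gives $\|b_{k+1}\|_k\le\frac12\|b_k\|_k+C\sqrt{\mu_k}\,e_{k-1}$. Consequently

$$\|b_{k+1}\|_{k+1}\le\tfrac12\sqrt\rho\,\|b_k\|_k+C\sqrt{\mu_k}\,e_{k-1}.$$

Over a block in which $\mu_k\le\mu\le1$, this and 3.5 imply

$$e_{i+N+1}\le\big(C(\tfrac12\sqrt\rho)^N+C^N\sqrt\mu\big)e_i .$$

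Choose $N$, and then $\varepsilon$ and $\delta$, so that the factor is at most $\theta^{N+1}$. The induction of part a above completes the proof. ∎

## 4. COMPUTATIONAL IMPLEMENTATION AND EXAMPLES

The conditions of Theorem 3.1 can be met with first derivatives alone, by the Goldstein-Price differences [9] used in [7]. Take the $j$th column of $G_i$ to be

$$\big(\nabla L(x_i+h_iI^j,u_i)-\nabla L(z_i)\big)/h_i,\qquad h_i=\|\nabla L(z_i)\|+\|\min(u_i,-g(x_i))\|.$$

If $h_i=0$, then $z_i$ is a Kuhn-Tucker point and we stop. Since $h_i\le Cs_i$, we have $\|G_i-\nabla^2L(z_i)\|\le C\omega(Cs_i)$. Thus condition (a) holds at each stage of the induction if $\delta$ is small, condition (b) follows, and condition (c) holds for Lipschitz second derivatives. We make no claim for secant updates when $\kappa=1$.

Theorem 3.2 has two direct uses.

- Suppose it applies with $\Lambda_0=\Lambda$, and any two of the forms $y^TH(u)y$ differ on $K$ by a factor of at most $\rho<4$. Then condition (a), with $\varepsilon$ and $s_0$ small, gives linear convergence. One takes for $v_i$ the multiplier nearest to $u_i$.
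- Suppose $H(v)$ is positive definite on the span of $K$ for a single $v\in\Lambda$. Then the frozen matrix $G_i=\nabla^2L(z_0)$ gives linear convergence with any prescribed R-factor above $1/2$, provided $z_0$ is close enough to $(\bar x,v)$.

We report no numerical experiments. The following exact examples show instead that none of the structural hypotheses of Theorem 3.1 can be omitted. All use exact Hessians. The first three are based on the convex problem

4.1 $\qquad$ minimize $t$ subject to $\tfrac12y^TA_jy-t\le0$ for all $j$,

with $x=(y,t)$ and indices starting from zero. At the solution $\bar x=0$ the Mangasarian-Fromovitz qualification holds, $\Lambda$ is the unit simplex, and $K=\{t=0\}$.

Suppose $B=\sum u^jA_j$ is positive definite. The subproblem then has a unique primal solution, whose component $y_+$ does not depend on the current $t$. It is characterized by

4.2 $\qquad B(y_+-y)+\sum_ju_+^jA_jy=0,$

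where $u_+$ lies in the simplex and is supported on the indices that maximize $y^TA_j(y_+-\frac12y)$. These conditions are preserved when $y$ and $y_+$ are multiplied by the same nonzero number.

**Example 1 (divergence when $\kappa=2$).** Let $y\in R^3$ and

$$A_0=\begin{pmatrix}56&-9&-5\\-9&2&5\\-5&5&38\end{pmatrix},\quad A_1=\begin{pmatrix}38&-5&5\\-5&56&-9\\5&-9&2\end{pmatrix},\quad A_2=\begin{pmatrix}2&5&-9\\5&38&-5\\-9&-5&56\end{pmatrix}.$$

Each matrix arises from the preceding one by a cyclic shift of the coordinates. The leading principal minors of $A_0$ are $56$, $31$ and $178$, so all three are positive definite. Every hypothesis of Theorem 3.1 holds, except that $\kappa=2$.

Take $y=I^0$ and $u=I^0$, and put $y_+=-2I^1$ and $u_+=I^1$. Then

$$A_0(y_+-y)=-(38,-5,5)^T=-A_1y .$$

The numbers $y^TA_j(y_+-\frac12y)$ for $j=0,1,2$ are $-10,-9,-11$. Hence $(y_+,u_+)$ satisfies 4.2, and the multiplier is unique. By symmetry and homogeneity, the start $y_0=\tau I^0$, $u_0=I^0$ produces

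$$y_i=(-2)^i\,\tau\,I^{\,i\bmod3},\qquad u_i=I^{\,i\bmod3}$$

for every $\tau\ne0$. Thus Wilson's algorithm diverges from points arbitrarily near the solution, although its subproblems are convex and uniquely solvable.

The initial multiplier may also be taken strictly complementary. Indeed $\det(A_0-A_1)=-32576\ne0$. If $u_0$ is a positive point of the simplex near $I^0$, then $y_0=-2\tau(B-A_1)^{-1}BI^1$ is near $\tau I^0$. The strict inequalities above persist, and the first step lands on the divergent sequence. By contrast, Theorem 3.2 shows that a frozen Hessian gives local convergence on this problem.

**Example 2 (linear convergence when $\kappa=1$ without strict complementarity).** Let $y\in R^4$, add the constraints $y\ge0$ to 4.1, and take

$$A_0=\begin{pmatrix}25&9&0&6\\9&24&6&0\\0&6&25&9\\6&0&9&24\end{pmatrix},\qquad A_1=\begin{pmatrix}24&6&0&9\\6&25&9&0\\0&9&24&6\\9&0&6&25\end{pmatrix}.$$

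Both matrices are positive definite by diagonal dominance, and a cyclic shift of the coordinates exchanges them. The set $\Lambda$ is a segment on which the multipliers of the bounds vanish, and $\kappa=1$. The left side of 4.2 is now the multiplier of the bounds. It must be nonnegative and orthogonal to $y_+\ge0$.

For $y=I^0$ and $B=A_0$, take $y_+=\frac18I^1$ and put all the weight on $A_1$. The left side of 4.2 equals $(\frac18,0,\frac34,3)^T$. The numbers $y^TA_j(y_+-\frac12y)$ are $-\frac{91}8$ and $-\frac{90}8$. So this is the unique solution of the subproblem. For every $\tau>0$ we obtain $y_i=8^{-i}\tau I^{\,i\bmod4}$, and the convergence is only linear.

**Example 3 (second order sufficiency failing at one multiplier).** Let $y\in R$, $A_0=1$ and $A_1=0$. Then $\kappa=1$, and sufficiency fails only at the multiplier with $u^0=0$. From any $y\ne0$ and $0<u^0\le1$, conditions 4.2 give $y_+=y/2$ and $u_+^0=u^0/2$. This is the familiar attraction to a critical multiplier [13, 14].

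With $A_0=1$, $A_1=2$ and $B$ frozen at $2$, one again finds $y_+=y/2$. Hence the factor $1/2$ in Theorem 3.2 for $\rho=1$ cannot be lowered.

**Example 4 (no constraint qualification).** Minimize $x^2$ subject to $x\le0$ and $-x-x^2\le0$. At $\bar x=0$ we have $K=\{0\}$. The linearized constraints are $x_+\le0$ and $(1+2x)x_+\ge x^2$, which are inconsistent for every small $x\ne0$.
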